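Claude

*Autonomous unpublished manuscript*

★

# Minimax Loss, Language Invariance and the Maximum Entropy Principle

★

**Abstract**

Landes and Williamson showed that, on a finite propositional language, the normalised belief function that minimises worst-case expected logarithmic loss is the calibrated probability function with maximum $g$-entropy, provided that the weighting $g$ is inclusive. This proviso excludes standard entropy. We extend their theorem to every weighting that gives positive weight to the partition into states, by correcting the loss in a way that changes the score of no probability function. The standard entropy maximiser is then exactly the unique minimiser of worst-case expected loss. The loss on a proposition still depends on no other degree of belief, although its form differs between states and other propositions. If false propositions are scored too, normalisation can be dropped.

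Some change of loss is needed for language invariance: we prove that no family of inclusive weightings is language invariant. We also refute Landes and Williamson's conjecture that language invariance singles out standard entropy among the sufficiently equivocal alternatives. Up to scale, the non-trivial symmetric language invariant $g$-entropies form a one-parameter family $H_\theta$, $0\le\theta\le1$, in which $H_0$ is standard entropy. Their maximisers are always limits of maximisers for inclusive, symmetric and refined weightings precisely when $\theta\le152/191$.

**Contents**

§1 Introduction · §2 Belief over propositions · §3 Belief over sentences · §4 Language invariance and standard entropy maximisation · §5 Discussion · A Language dependence of inclusive weightings

## §1 Introduction

Objective Bayesianism asks three things of an agent's degrees of belief (Williamson, 2010):

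*Probability.* They should form a probability function.

*Calibration.* If the evidence confines the chance function to a set $\mathbb P^*$, they should lie in the convex hull $\mathbb E$ of $\mathbb P^*$.

*Equivocation.* Subject to this, they should be spread sufficiently evenly over the basic possibilities.

The maximum entropy principle (Jaynes, 1957) meets these demands by choosing the member of $\mathbb E$ with greatest standard entropy. If belief is assumed to be probabilistic, this choice minimises worst-case expected logarithmic loss (Topsøe, 1979; Grünwald and Dawid, 2004).

Landes and Williamson (2013), henceforth LW, derive the Probability norm instead of assuming it. They score every proposition, using a weighting $g$ of partitions. Their main result, Theorem 24, says that if $g$ is *inclusive*, so that every proposition receives some weight, then the normalised belief function with least worst-case expected logarithmic loss is the maximiser of a generalised entropy $H_g$ on the closure of $\mathbb E$.

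Standard entropy weights only the partition into states, so it is not covered. LW reach it indirectly. Their Theorem 39 uses a limit argument and postulates about equivocation to show that the standard maximiser is one permissible choice. They then favour it because it is *language invariant*: it is unaffected by adding variables about which nothing is known. At the end of their §4 they conjecture that no other sufficiently equivocal choice shares this feature.

Two later papers are closest to ours. Landes and Williamson (2015) recover the standard maximiser on predicate languages, for suitably restricted evidence and weightings, by comparing losses along an infinite sequence of finite sublanguages. Landes (2015) dispenses with normalisation, and justifies Probability together with the maximisation of a generalised entropy. Axiomatic treatments of maximum entropy, such as those of Paris and Vencovská (1990) and Trésor et al. (2026), assume probabilistic or additive belief and impose further consistency conditions. Among arbitrary inference processes, language invariance alone does not characterise maximum entropy (see Paris, 1994). LW's conjecture concerns $g$-entropies, and we know of no earlier resolution of it.

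Our results, all for finite propositional languages, are as follows.

Theorem 7 extends LW's Theorem 24 to all weightings that are inclusive or give positive weight to the partition into states. For the new cases it adds a correction to the logarithmic loss. In particular, standard entropy maximisation becomes an exact minimax rule on a fixed language. This would be easy if one could simply penalise incoherence. The point is that each proposition is still scored separately, by the degree of belief in it alone. Theorem 9 is the version for sentences.

Theorem 12 shows that LW's own theorem can never be language invariant. Whatever inclusive weightings are used on $n\ge2$ and on $n+1$ variables, the extra variable changes the recommended beliefs for some evidence.

Theorem 16 classifies the language invariant families of non-trivial symmetric weightings. Theorem 21 assumes no symmetry, and classifies the language invariant families whose maximisers are always limits of maximisers for LW's preferred weightings. There is a continuum of them, so the conjecture is false (Corollary 22).

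We treat propositions in §2, sentences in §3 and language invariance in §4. The proof of Theorem 12 is in Appendix A.

## §2 Belief over propositions

A language $\mathscr L$ is a non-empty finite set of propositional variables, drawn from an infinite supply. It has a set $\Omega$ of $N=2^{|\mathscr L|}$ states, and propositions are subsets of $\Omega$. We write $\mathbb P$ for the set of probability functions, $\Pi$ for the set of partitions of $\Omega$, and $\pi_\Omega$ for the partition into states. As in LW, the empty set occurs only in the partition $\{\Omega,\emptyset\}$. We put $\eta(x)=-x\log x$, with $\eta(0)=0$ and $0\cdot\infty=0$.

### §2.1. Belief and entropy

**Definition 1** (*Belief functions*). Let $\mathbb B^2$ be the set of all functions $B:\mathscr P\Omega\to[0,1]$. Let $\mathbb B^1$ consist of those with $\sum_{F\in\pi}B(F)\le1$ for every $\pi\in\Pi$.

LW's normalised belief functions are the members of $\mathbb B^1$ for which at least one of these sums is $1$. They include all of $\mathbb P$.

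**Definition 2** (*Weighting, entropy and score*). A *weighting* is a function $g:\Pi\to[0,\infty)$. Put $\gamma(F)=\sum_{\pi\ni F}g(\pi)$ and
$$H_g(P)=\sum_F\gamma(F)\,\eta(P(F)),\qquad S_g(P,B)=-\sum_F\gamma(F)P(F)\log B(F).$$
We call $g$:

- *inclusive* if $\gamma(F)>0$ for all $F$;
- *non-trivial* if $\gamma(F)>0$ for some $F\ne\emptyset,\Omega$;
- *symmetric* if it is invariant under permutations of $\Omega$;
- *refined* if $g(\pi')\ge g(\pi)$ whenever each member of $\pi'$ lies within a member of $\pi$.

Standard entropy $H_\Omega$ comes from the weighting $g_\Omega$ that is $1$ on $\pi_\Omega$ and $0$ elsewhere. For symmetric $g$ we write $\gamma(k)$ for the weight of a proposition of size $k$.

The function $H_g$ is continuous and concave on $\mathbb P$. It is strictly concave if the probabilities of the positively weighted propositions determine $P$. This holds if every state has positive weight, and also if $g$ is symmetric and non-trivial. A *$g$-maximiser* of a non-empty convex $\mathbb E\subseteq\mathbb P$ is a maximiser of $H_g$ on the closure of $\mathbb E$.

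Put $W=\sum_\pi g(\pi)$ and $\ell_\omega(P)=-\sum_{F\ni\omega}\gamma(F)\log P(F)$. Since $\sum_{F\ni\omega}\gamma(F)=W$ for each $\omega$,
$$S_g(R,P)=\sum_\omega R(\omega)\ell_\omega(P),\qquad \frac{\partial H_g}{\partial P(\omega)}=\ell_\omega(P)-W\quad\text{when }P(\omega)>0. \tag{1}$$

For $p,x\in[0,1]$ let $d(p,x)=p\log(p/x)-p+x$. Then $d(p,x)\ge(p-x)^2/2$. Indeed, for $x>0$ the function $d(\cdot,x)$ vanishes with its derivative at $x$ and has second derivative $1/p\ge1$, and the case $x=0$ is immediate. Expanding $d$ gives, for $P\in\mathbb P$,
$$S_g(P,B)-H_g(P)=\sum_F\gamma(F)\,d(P(F),B(F))+\sum_\pi g(\pi)\Big(1-\sum_{F\in\pi}B(F)\Big). \tag{2}$$
In particular, $S_g(P,B)\ge H_g(P)$ for $B\in\mathbb B^1$.

The next lemma is a familiar step in the arguments of Topsøe (1979) and Grünwald and Dawid (2004).

**Lemma 3.** *If $Q$ maximises $H_g$ on a convex set $K\subseteq\mathbb P$, then $S_g(P,Q)\le H_g(Q)$ for all $P\in K$.*

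*Proof:* For $0<t<1$ let $Q_t=(1-t)Q+tP$. By (2),
$$H_g(Q)\ge H_g(Q_t)=(1-t)S_g(Q,Q_t)+tS_g(P,Q_t)\ge(1-t)H_g(Q)+tS_g(P,Q_t).$$
So $S_g(P,Q_t)\le H_g(Q)$. Now let $t\to0$. □

### §2.2. Loss

We seek a correction that cancels on probability functions but makes every degree of belief count. Put
$$\mu(F)=\begin{cases}2^{2-N}-1&\text{if }|F|=1,\\ 2^{2-N}&\text{otherwise.}\end{cases}$$

**Definition 4** (*Corrected losses and scores*). A pair $(g,\epsilon)$ is *admissible* if $0\le\epsilon\le g(\pi_\Omega)$ and either $\epsilon>0$ or $g$ is inclusive. For such a pair, the *one-sided loss* for believing a true proposition $F$ to degree $x$ is
$$L_F(x)=-\gamma(F)\log x+\epsilon\mu(F)(1-x).$$
The *two-sided loss*, when $F$ has truth value $v\in\{0,1\}$, is
$$L_F(v,x)=\gamma(F)\,d(v,x)+\tfrac12\epsilon\mu(F)(v-x)^2.$$
The corresponding expected losses, or *scores*, are
$$S^1(P,B)=\sum_FP(F)L_F(B(F)),$$
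$$S^2(P,B)=\sum_F\big[P(F)L_F(1,B(F))+(1-P(F))L_F(0,B(F))\big].$$

When $\epsilon=0$, $S^1$ is LW's score $S_g$. The score $S^2$ has the additive form studied by Predd et al. (2009).

Admissibility gives $\gamma(\{\omega\})\ge\epsilon$, and hence
$$\gamma(F)+\epsilon\mu(F)>0\quad\text{for every }F. \tag{3}$$
It also gives every state positive weight, so $H_g$ is strictly concave.

**Proposition 5.** *Let $(g,\epsilon)$ be admissible. Both losses are non-negative. The one-sided loss is strictly decreasing and vanishes at $1$. For all $P,Q\in\mathbb P$,*
$$S^1(P,Q)=S^2(P,Q)=S_g(P,Q).$$

*Proof:* We have $L_F(1)=0$, $L_F'(x)\le-(\gamma(F)+\epsilon\mu(F))$, and $L_F(v,x)\ge\frac12(\gamma(F)+\epsilon\mu(F))(v-x)^2$. So the first two claims follow from (3).

Given distinct states $\omega,\nu$, exactly $2^{N-2}$ propositions contain $\omega$ and omit $\nu$. Hence, for signed measures $a,b$ on $\Omega$ and $\bar F=\Omega\setminus F$,
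$$2^{2-N}\sum_Fa(F)b(\bar F)=a(\Omega)b(\Omega)-\sum_\omega a(\omega)b(\omega). \tag{4}$$
Taking $a=P$ and $b=Q$ gives $\sum_F\mu(F)P(F)(1-Q(F))=0$. So $S^1(P,Q)=S_g(P,Q)$.

Next let $\delta_\omega$ be the point mass at $\omega$, and take $a=b=\delta_\omega-Q$. This has total mass zero, so $b(\bar F)=-a(F)$, and (4) gives $\sum_F\mu(F)(\delta_\omega(F)-Q(F))^2=0$. Also $\sum_F\gamma(F)(Q(F)-\delta_\omega(F))=W-W=0$. Thus the total two-sided loss at $\omega$ is $\ell_\omega(Q)$, and (1) gives $S^2(P,Q)=S_g(P,Q)$. □

### §2.3. Score

**Proposition 6** (*Strict propriety*). *Let $(g,\epsilon)$ be admissible, $k\in\{1,2\}$, $P\in\mathbb P$ and $B\in\mathbb B^k$. Then $S^k(P,B)\ge H_g(P)$, with equality only when $B=P$.*

*Proof:* For $k=2$, fix $F$ and write $p=P(F)$ and $x=B(F)$. The contribution of $F$ to $S^2(P,B)-S^2(P,P)$ is
$$\gamma(F)d(p,x)+\tfrac12\epsilon\mu(F)(p-x)^2\ \ge\ \tfrac12(\gamma(F)+\epsilon\mu(F))(p-x)^2.$$
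By Proposition 5, $S^2(P,P)=H_g(P)$. So (3) gives the result.

For $k=1$, put
$$\sigma(F)=1-B(F)-\sum_{\nu\notin F}B(\{\nu\}),\qquad \tau=1-\sum_\nu B(\{\nu\}).$$
A non-empty $F$ forms a partition with the states outside it, so $\sigma(F)\ge0$. Likewise $\tau\ge0$. Apply (4) with $a=P$ and $b(\nu)=B(\{\nu\})$, using $1-B(F)=\sigma(F)+b(\bar F)$. This yields
$$\sum_F\mu(F)P(F)(1-B(F))=2^{2-N}\sum_FP(F)\sigma(F)-\tau.$$
Every term of the last sum in (2) is non-negative, and the term for $\pi_\Omega$ is $g(\pi_\Omega)\tau\ge\epsilon\tau$. Therefore
$$S^1(P,B)-H_g(P)\ge\sum_F\gamma(F)d(P(F),B(F))+\epsilon\,2^{2-N}\sum_FP(F)\sigma(F)\ge0.$$

Suppose that the left side is zero. If $g$ is inclusive, the first sum gives $B=P$. If $\epsilon>0$, it gives $B=P$ on states, so that $\sigma(F)=P(F)-B(F)$. The second sum then gives $B(F)=P(F)$ whenever $P(F)>0$. If $P(F)=0$ and $F\neq\emptyset$, then $\sigma(F)\ge0$ gives $B(F)=0$. Finally, $B(\emptyset)\le1-B(\Omega)=0$. □

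### §2.4. Minimising worst-case score

**Theorem 7.** *Let $(g,\epsilon)$ be admissible and let $\mathbb P^*\subseteq\mathbb P$ be non-empty. Let $P^\dagger$ be the $g$-maximiser of the convex hull of $\mathbb P^*$. Then, for $k=1,2$,*
$$\min_{B\in\mathbb B^k}\ \sup_{P\in\mathbb P^*}S^k(P,B)=H_g(P^\dagger),$$
*and $P^\dagger$ is the only belief function that attains the minimum.*

*Proof:* Let $K$ be the closed convex hull of $\mathbb P^*$. By Proposition 5 and Lemma 3, $S^k(P,P^\dagger)\le H_g(P^\dagger)$ for all $P\in K$.

For any $B\in\mathbb B^k$, the score $S^k(P,B)$ has the form $\sum_\omega P(\omega)c_\omega$ with $c_\omega\in[0,\infty]$. Its sublevel sets in $P$ are therefore closed and convex, so its suprema over $\mathbb P^*$ and over $K$ agree. Hence
$$\sup_{P\in\mathbb P^*}S^k(P,B)\ge S^k(P^\dagger,B)\ge H_g(P^\dagger).$$
By Proposition 6, the last inequality is strict unless $B=P^\dagger$. □

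The case $k=1$, $\epsilon=0$ contains LW's Theorem 24, and their Theorem 25 without its hypothesis on $\mathbb P^*$. The case $k=2$, $\epsilon=0$ is a result of the kind found in Landes (2015). What is new is the case of non-inclusive $g$. Taking $g=g_\Omega$ and $\epsilon=1$ gives the following.

**Corollary 8** (*Exact justification of standard entropy maximisation*). *Charge $2^{2-N}(1-x)$ for each true proposition believed to degree $x$, and a further $-\log x-(1-x)$ if that proposition is a state. For every non-empty $\mathbb P^*$, the only member of $\mathbb B^1$ with least worst-case expected loss is the standard entropy maximiser on the closed convex hull of $\mathbb P^*$. With the two-sided loss for $(g_\Omega,1)$, the same holds among all $[0,1]$-valued belief functions.*

For example, on two variables the one-sided loss is $-\log x-\frac34(1-x)$ for a true state and $\frac14(1-x)$ for any other true proposition. For a probability function $Q$, these losses add up at $\omega$ to exactly $-\log Q(\omega)$.

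## §3 Belief over sentences

Now let $B$ assign a number in $[0,1]$ to each sentence of $\mathscr L$, with no requirement that equivalent sentences receive the same number. A *representation* $\rho$ chooses, for each proposition, one sentence that expresses it. Let $\mathbb B^k_{\mathscr L}$ consist of the $B$ such that $B\circ\rho\in\mathbb B^k$ for all $\rho$. Following LW, we score $B$ by its worst representation:
$$S^k_{\mathscr L}(P,B)=\sup_\rho S^k(P,B\circ\rho).$$

**Theorem 9.** *Under the hypotheses of Theorem 7, the only minimiser of $\sup_{P\in\mathbb P^*}S^k_{\mathscr L}(P,B)$ over $\mathbb B^k_{\mathscr L}$ is given by $B(\varphi)=P^\dagger(\{\omega:\omega\models\varphi\})$.*

*Proof:* Exchange the two suprema. By Theorem 7, the worst-case score is at least $H_g(P^\dagger)$, with equality just when $B\circ\rho=P^\dagger$ for every $\rho$. Every sentence is chosen by some $\rho$. □

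## §4 Language invariance and standard entropy maximisation

Suppose that $\mathscr L\subseteq\mathscr L'$. Primes will mark objects belonging to $\mathscr L'$. For $\mathbb E\subseteq\mathbb P$, let $\mathbb E'$ be the set of probability functions on $\mathscr L'$ whose restrictions lie in $\mathbb E$.

**Definition 10** (*Language invariance*; LW, Definition 41). A pair of weightings $g$ on $\mathscr L$ and $g'$ on $\mathscr L'$ is *invariant* if, for every non-empty convex $\mathbb E$, each $g$-maximiser of $\mathbb E$ is the restriction of a $g'$-maximiser of $\mathbb E'$. A family $(g^{\mathscr L})$, with one weighting for each language, is *language invariant* if all the pairs $(g^{\mathscr L},g^{\mathscr L'})$ with $\mathscr L\subseteq\mathscr L'$ are invariant.

From now on $h,i,j$ denote states of $\mathscr L$. Let $C_i$ be the set of states of $\mathscr L'$ that entail $i$, and let $C_T=\bigcup_{i\in T}C_i$. The *even extension* $\bar P$ of $P$ divides each $P(i)$ equally among the members of $C_i$.

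If $g'$ is symmetric and non-trivial, then the $g'$-maximiser of $\mathbb E'$ is an even extension. For it is unique, and both $\mathbb E'$ and $H_{g'}$ are preserved by permutations within each $C_i$.

**Lemma 11.** *Let $(g,g')$ be invariant, where $g'$ is either inclusive, or symmetric and non-trivial. Let $P\in\mathbb P$ have support $V$. Then $P$ has an extension $Q$ with support $C_V$, and there are $\kappa,c\in\mathbb R$, such that*
$$\ell'_u(Q)=\kappa\,\ell_i(P)+c\qquad(i\in V,\ u\in C_i). \tag{5}$$
*In the symmetric case we may take $Q=\bar P$.*

*Proof:* Let
$$\mathbb E_P=\Big\{R\in\mathbb P:\ R(V)=1,\ \sum_{i\in V}R(i)\ell_i(P)=H_g(P)\Big\}.$$
This contains $P$. For $R\in\mathbb E_P$ we have $H_g(R)\le S_g(R,P)=H_g(P)$. So $P$ is a $g$-maximiser of $\mathbb E_P$, and it extends to a $g'$-maximiser $Q$ of $\mathbb E_P'$.

In the symmetric case $Q=\bar P$. In the inclusive case Lemma 3 gives $S_{g'}(\bar P,Q)<\infty$. Either way, $Q$ is positive on $C_V$. By (1), equation (5) is then the Lagrange condition for the linear constraints that define $\mathbb E_P'$. □

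### §4.1. Inclusive weightings

LW show numerically that two particular inclusive families are not language invariant. The failure is in fact universal.

**Theorem 12.** *Let $\mathscr L$ have at least two variables, and let $\mathscr L'$ have one more. No pair of inclusive weightings on $\mathscr L$ and $\mathscr L'$ is invariant.*

The proof is in Appendix A. It assumes neither symmetry nor any relation between the two weightings.

**Corollary 13.** *There is no language invariant family of weightings for which, on every language and for every non-empty convex $\mathbb E$, the worst-case logarithmic score $\sup_{P\in\mathbb E}S_g(P,B)$ has a unique minimiser among normalised belief functions.*

*Proof:* Suppose that $\gamma(F)=0$ for some $F\ne\emptyset,\Omega$. Let $\mathbb E$ contain just the uniform function. That function is a minimiser, and so is the normalised function obtained from it by lowering the belief in $F$ to $0$. So uniqueness requires positive weight on all such $F$. Adding weight to $\{\Omega,\emptyset\}$ does not change $H_g$ on $\mathbb P$, so we may take the family to be inclusive. Now apply Theorem 12. □

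### §4.2. Symmetric weightings

**Definition 14** (*Pair entropies*). For $0\le\theta\le1$, writing $p_i=P(i)$, let
$$H_\theta(P)=\Big(1-\theta+\frac\theta N\Big)\sum_i\eta(p_i)+\frac\theta N\sum_{i<j}\eta(p_i+p_j).$$

This is the entropy of a symmetric weighting $g_\theta$. Give $\pi_\Omega$ the weight $1-\theta+\theta/N$, and give equal weights to the partitions into two-element sets, scaled so that each such set has total weight $\theta/N$. Note that $H_0=H_\Omega$. Since $g_\theta(\pi_\Omega)>0$, Theorem 7 applies to every $H_\theta$.

**Lemma 15.** *Let $f_1,\dots,f_k$ be non-constant, pairwise non-proportional affine functions on a real affine space, all positive on a non-empty open set $O$. Then $\log f_1,\dots,\log f_k$ are algebraically independent over $\mathbb R$ as functions on $O$.*

*Proof:* On a generic line through a point of $O$, we have $f_j(z)=f_j(0)(1+b_jz)$ with the $b_j$ distinct and non-zero. A polynomial relation among the logarithms persists under analytic continuation in $z$. Loops around the points $-1/b_j$ add arbitrary integer multiples of $2\pi\sqrt{-1}$ to the logarithms, independently of one another. So the polynomial vanishes on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^k$, and must be zero. □

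It follows that the functions $\eta(f_j)$ are linearly independent modulo affine functions. To see this, differentiate a linear relation in a direction along which no $f_j$ is constant.

**Theorem 16.** *A family of non-trivial symmetric weightings is language invariant if and only if there is a $\theta\in[0,1]$ such that, on every language, its entropy is a positive multiple of $H_\theta$.*

*Proof:* Up to an additive constant depending on $N$ and $\theta$,
$$H_\theta(P)=(1-\theta)\sum_i\eta(p_i)+\theta\cdot\frac1N\sum_{i,j}\eta\Big(\frac{p_i+p_j}2\Big),$$
where the last sum is over all ordered pairs, including those with $i=j$. Dividing each state evenly into $k$ states adds $\log k$ both to $\sum_i\eta(p_i)$ and to $\frac1N\sum_{i,j}\eta((p_i+p_j)/2)$. So $H_\theta(\bar P)-H_\theta(P)$ does not depend on $P$. The maximiser of $\mathbb E'$ is an even extension, so it is the even extension of the maximiser of $\mathbb E$. This proves sufficiency.

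For necessity, let $N\ge4$ and let $\mathscr L'$ have one more variable than $\mathscr L$. Put $H=H_g$ and $\tilde H(P)=H_{g'}(\bar P)$. Both are strictly concave. By (1) and Lemma 11, at each positive $P$ the differential of $\tilde H$ along $\mathbb P$ is a multiple $\kappa(P)$ of that of $H$.

We first show that this multiple can be taken to be constant. Let $D_1,D_2$ be derivatives in two independent directions along $\mathbb P$. Then
$$D_1\tilde H\cdot D_2H=D_2\tilde H\cdot D_1H.$$
Consider the non-constant functions of the form $P\mapsto P(F)$ or $P\mapsto\bar P(F')$, and choose one from each proportionality class. Each of the four factors above is a polynomial of degree at most one in their logarithms. By Lemma 15, the displayed equation is an identity of polynomials.

By strict concavity, $D_1H$ is non-constant, and $D_2H$ is not a scalar multiple of it. So $D_1H$ is irreducible and does not divide $D_2H$. Hence $D_1\tilde H=\kappa D_1H$ for a constant $\kappa$. Thus $\kappa(P)=\kappa$ on the dense set where $D_1H\ne0$. By continuity,
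$$\tilde H=\kappa H+\text{constant}, \tag{6}$$
and $\kappa>0$ because both functions are strictly concave.

Now let $3\le k\le2N-1$. Some $F'\subseteq\Omega'$ of size $k$ contains all of one $C_i$ and exactly half of another. The function $P\mapsto\bar P(F')$ then takes the values $1$ and $\frac12$ at two vertices of $\mathbb P$. So it is non-constant and is not proportional to any $P\mapsto P(F)$.

Group the terms of (6) by proportionality class, using the fact that $\eta(cf)-c\eta(f)$ is affine for $c>0$. The class of $P\mapsto\bar P(F')$ does not occur in $H$, and all contributions to it in $\tilde H$ are non-negative. By linear independence, $\gamma'(k)=0$.

Only states and pairs of states remain, and direct calculation gives
$$\tilde H(P)=(\gamma'(1)+\gamma'(2))\sum_i\eta(p_i)+2\gamma'(2)\sum_{i<j}\eta(p_i+p_j)+\text{constant}.$$
Comparing coefficients in (6),
$$\kappa\gamma(1)=\gamma'(1)+\gamma'(2),\qquad\kappa\gamma(2)=2\gamma'(2),\qquad\gamma(k)=0\quad(3\le k\le N-1). \tag{7}$$

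Any two languages with at least two variables are linked, through their union, by one-variable extensions. So if $\gamma(2)$ vanishes on one of them, it vanishes on all, and we take $\theta=0$. Otherwise, (7) shows that
$$c=\frac1N\Big(\frac{\gamma(1)}{\gamma(2)}-1\Big)$$
is the same on all of them. As $c\ge-1/N$ for arbitrarily large $N$, we have $c\ge0$. Take $\theta=1/(1+c)$; then the ratio of the two coefficients of $H_\theta$ is $1+cN$, as required.

Finally, when $N=2$, every non-trivial $g$-entropy, including $H_\theta$, is a positive multiple of $H_\Omega$. □

**Example 17.** Let $\mathscr L=\{A_1,A_2\}$ and $\mathbb E=\{P:P(A_1)=P(A_2)=\frac23\}$, and put $x=P(A_1\wedge A_2)$. Along $\mathbb E$,
$$\frac{dH_\theta}{dx}=\Big(1-\frac{3\theta}4\Big)\log\frac{(\frac23-x)^2}{x(x-\frac13)}+\frac\theta2\log\frac{\frac43-2x}{2x-\frac13}.$$
At $x=\frac49$ this equals $\frac\theta2\log\frac45$. So the maximiser has $x=\frac49$ when $\theta=0$, and $x<\frac49$ when $\theta>0$.

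**Corollary 18.** *If a language invariant family of non-trivial symmetric weightings makes $A_1$ and $A_2$ independent on the evidence of Example 17, then on every language its entropy is a positive multiple of standard entropy.*

### §4.3. Sufficient equivocation

Let $\mathscr G_0$ be the set of inclusive, symmetric and refined weightings. LW write $\Downarrow\mathbb E$ for the sufficiently equivocal members of $\mathbb E$. Their postulates include the following, stated here for $\mathscr G_0$.

**E3.** For each $g\in\mathscr G_0$ there is a threshold, strictly above the least worst-case $S_g$-score on $\mathbb E$, such that every $R\in\mathbb E$ with worst-case score below the threshold lies in $\Downarrow\mathbb E$.

**E5.** Every limit point of $\Downarrow\mathbb E$ that lies in $\mathbb E$ lies in $\Downarrow\mathbb E$.

They conjecture that, when $\mathscr G_0$ is the set of appropriate weightings, standard entropy gives the only language invariant family whose maximisers are sufficiently equivocal.

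Let $\mathbb M(\mathbb E)$ be the closure of the set of $g$-maximisers of $\mathbb E$, as $g$ ranges over $\mathscr G_0$. The next lemma isolates the idea behind LW's Theorem 39.

**Lemma 19.** *If E3 and E5 hold, then $\mathbb M(\mathbb E)\cap\mathbb E\subseteq{\Downarrow}\mathbb E$ for every non-empty convex $\mathbb E$.*

*Proof:* Let $P\in\mathbb E$ be the limit of $g_k$-maximisers $P_k$, with $g_k\in\mathscr G_0$. Take $R$ in the relative interior of $\mathbb E$. For $0<\lambda_k<1$, the function $R_k=(1-\lambda_k)P_k+\lambda_kR$ lies in $\mathbb E$.

Since $R_k\ge(1-\lambda_k)P_k$, its worst-case $S_{g_k}$-score exceeds that of $P_k$ by at most $-W_k\log(1-\lambda_k)$, where $W_k=\sum_\pi g_k(\pi)$. By Theorem 7, the worst-case score of $P_k$ is the least possible. So we can choose $\lambda_k\to0$ small enough that E3 gives $R_k\in{\Downarrow}\mathbb E$. As $R_k\to P$, E5 gives $P\in{\Downarrow}\mathbb E$. □

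**Proposition 20.** *$H_\theta$ is, on every language, a positive multiple of the entropy of a symmetric refined weighting if and only if $\theta\le152/191$.*

*Proof:* The cases $\theta=0$ and $N=2$ are covered by $g_\Omega$. So let $\theta>0$ and $N\ge4$, and put $c=(1-\theta)/\theta$. By Lemma 15, a symmetric $g$ has entropy a positive multiple of $H_\theta$ just when $\gamma(2)>0$, $\gamma(1)/\gamma(2)=1+cN$, and $\gamma(k)=0$ for $3\le k\le N-1$.

If such a $g$ is refined, it is supported on partitions into singletons and pairs, and is a non-increasing function of the number of pairs. Let $J$ be the $g$-weighted mean number of pairs. Then
$$N\gamma(1)=W(N-2J),\qquad\binom N2\gamma(2)=WJ.$$
So $\gamma(1)/\gamma(2)$ decreases as $J$ increases. Non-increasing weights cannot raise the mean above its value for constant weights. The ratio is therefore least when $g$ is constant on these partitions.

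In that case the ratio is $t_{N-1}/t_{N-2}$, where $t_k$ counts the partitions of a $k$-element set into singletons and pairs. This constant weighting is refined, and every larger ratio is obtained by adding weight to $\pi_\Omega$. Writing $r_k=t_k/t_{k-1}$, the required condition is thus
$$c\ge\frac{r_{N-1}-1}N\qquad\text{for }N=4,8,16,\dots \tag{8}$$

The recurrence $t_{k+1}=t_k+kt_{k-1}$ gives $r_1=1$ and $r_{k+1}=1+k/r_k$. Induction then gives the classical bounds $\sqrt k\le r_k\le1+\sqrt k$ (Chowla et al., 1951). So the right side of (8) is less than $\frac14$ for $N\ge16$.

We have $t_2=2$, $t_3=4$, $t_6=76$ and $t_7=232$. So the right side of (8) is $\frac14$ for $N=4$, and $\frac{39}{152}>\frac14$ for $N=8$. Hence (8) says that $c\ge\frac{39}{152}$, that is, $\theta\le\frac{152}{191}$. □

**Theorem 21.** *For an arbitrary family of weightings, the following are equivalent.*

*(i) The family is language invariant and, on every language, all its maximisers of every non-empty convex $\mathbb E$ lie in $\mathbb M(\mathbb E)$.*

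*(ii) There is a $\theta\in[0,152/191]$ such that, on every language, its entropy is a positive multiple of $H_\theta$.*

*Proof:* Assume (ii). Language invariance follows from Theorem 16. By Proposition 20, on each language some symmetric refined $g$ has the same maximisers as $H_\theta$. The weightings $g+1/k$ lie in $\mathscr G_0$, and their entropies converge uniformly to $H_g$. So every accumulation point of their maximisers is the unique $g$-maximiser, which therefore lies in $\mathbb M(\mathbb E)$.

Now assume (i), and let $g$ be the member of the family on a given language. It is non-trivial, since $\mathbb M(\mathbb P)$ contains only the uniform function.

We claim that $\gamma(F)$ depends only on $|F|$. For $N=2$ this is automatic, so let $N\ge4$. Fix states $i\ne j$ and a positive $P$ with $p_i=p_j$. Let $\mathbb E$ consist of the functions that agree with $P$ on all other states. By symmetry and strict concavity, $\mathbb M(\mathbb E)=\{P\}$. So $P$ maximises $H_g$ on $\mathbb E$, whence $\ell_i(P)=\ell_j(P)$. That is,
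$$\sum_{G\subseteq\Omega\setminus\{i,j\}}\big(\gamma(G\cup\{i\})-\gamma(G\cup\{j\})\big)\log(P(G)+p_i)=0.$$
On the slice $p_i=p_j$, each function $P(G)+p_i$ equals $\frac12$ at $(\delta_i+\delta_j)/2$. For $h\ne i,j$, it equals $1$ or $0$ at $\delta_h$ according to whether or not $h\in G$. So these functions are non-constant and pairwise non-proportional. By Lemma 15 all the coefficients vanish, which proves the claim.

Averaging $g$ over permutations now leaves $\gamma$ unchanged, so we may assume that the family is symmetric. Theorem 16 supplies a $\theta\in[0,1]$. It remains to bound $\theta$.

Let $N\ge4$, number the states $1,\dots,N$, and let $P_t(i)$ be proportional to $t^i$. For any symmetric weighting and $1\le r\le N-1$, the difference $\ell_{r+1}(P_t)-\ell_r(P_t)$ is a linear function of $\gamma(1),\dots,\gamma(N-1)$, and
$$\lim_{t\to0}\frac{\ell_{r+1}(P_t)-\ell_r(P_t)}{\log(1/t)}=\sum_{k=1}^{N-r}\binom{N-r-1}{k-1}\gamma(k).$$
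Indeed, $\log\big(P_t(G\cup\{r\})/P_t(G\cup\{r+1\})\big)/\log(1/t)$ tends to $1$ if $G\subseteq\{r+2,\dots,N\}$, and to $0$ for any other $G$ that omits $r$ and $r+1$.

The limiting linear system is triangular and invertible. So we can fix $P=P_t$, with $t$ small, for which these $N-1$ differences determine $\gamma(1),\dots,\gamma(N-1)$.

This $P$ is the $g$-maximiser of the set $\mathbb E_P$ from the proof of Lemma 11. By (i), it is a limit of $g_k$-maximisers of $\mathbb E_P$, with $g_k\in\mathscr G_0$. Scale these so that $g_k(\pi_\Omega)=1$. As they are refined, all their values lie in $[0,1]$. So a subsequence converges to a symmetric refined $g_*$ with $g_*(\pi_\Omega)=1$.

By uniform convergence, $P$ maximises $H_{g_*}$ on $\mathbb E_P$. The Lagrange condition gives $\ell_i^{g_*}(P)=\kappa\ell_i^g(P)+c$ for all $i$. By the choice of $P$, it follows that $\gamma_*(k)=\kappa\gamma(k)$ for $1\le k\le N-1$. Here $\kappa>0$, since $\gamma_*(1)>0$. Thus $H_\theta$ is a positive multiple of $H_{g_*}$, and Proposition 20 gives $\theta\le152/191$. □

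**Corollary 22** (*The conjecture is false*). *Let $0<\theta\le152/191$. Maximising $H_\theta$ is language invariant and differs from maximising standard entropy. Under E3 and E5, its maximiser is sufficiently equivocal whenever it lies in $\mathbb E$, and so for every non-empty closed convex $\mathbb E$.*

*Proof:* Combine Theorem 21, Example 17 and Lemma 19. □

For instance, $\theta=\frac12$ gives the counterexample $(N+1)\sum_i\eta(p_i)+\sum_{i<j}\eta(p_i+p_j)$.

## §5 Discussion

### §5.1. Summary

With logarithmic loss on each proposition, one cannot have both a unique minimax belief function and language invariance (Corollary 13). With the corrected losses one can have both, and the minimax function can be exactly the standard entropy maximiser (Corollary 8).

The correction has a price. The one-sided loss keeps LW's requirements that loss vanish at full belief and increase as belief falls, and it depends on no other degree of belief. But it treats states differently from other propositions, and on individual propositions it need not be additive over independent sublanguages. It therefore does not satisfy their conditions L3 and L4 in general. For a probabilistic agent these differences cancel in the total loss (Proposition 5).

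Language invariance narrows the non-trivial symmetric $g$-entropies to the family $H_\theta$, and no further. Requiring the maximisers to lie in $\mathbb M(\mathbb E)$ still leaves a continuum. A single judgement of independence then selects standard entropy (Corollary 18).

### §5.2. Questions for further research

We have not classified all language invariant families. There are asymmetric ones, such as LW's substate weightings, although none can be inclusive throughout. It would also be worth determining whether the corrected losses yield new minimax results for quantified evidence on predicate languages.

## A Language dependence of inclusive weightings

Here we prove Theorem 12. Suppose, for a contradiction, that $(g,g')$ is an invariant pair of inclusive weightings, where $N\ge4$ and each $C_i$ has two members. We first compare orders of magnitude in (5) near the boundary of $\mathbb P$, by the usual tropical limit. This forces a balance condition on $g'$. The log sum inequality then gives the contradiction.

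For $u\in\Omega'$, $Y\subseteq\Omega'$, $i\in\Omega$ and $T\subseteq\Omega$, put
$$m(u,Y)=\sum_{\substack{F\ni u\\F\cap Y=\emptyset}}\gamma'(F),\qquad w(i,T)=\sum_{\substack{F\ni i\\F\cap T=\emptyset}}\gamma(F),\qquad M(i,T)=\max_{u\in C_i}m(u,C_T).$$
If $u\in Y$ then $m(u,Y)=0$. Otherwise $m(u,Y)\ge\gamma'(\{u\})>0$. Inclusiveness also gives
$$m(u,Y)>m(u,Z)\qquad\text{whenever }Y\subsetneq Z\text{ and }u\notin Z, \tag{9}$$
because $\{u,v\}$, for $v\in Z\setminus Y$, is counted only on the left. Similarly, $w(i,T)>0$ for $i\notin T$.

Call $i\notin T$ *balanced over* $T$ if $m(u,C_T)$ is the same for both $u\in C_i$. Otherwise, the member of $C_i$ with the greater value is the *leader* of $i$ over $T$.

**Lemma 23.** *Let $T,U\subseteq\Omega$ be disjoint and non-empty. Let $P_t\in\mathbb P$, for $0<t<1$, have a fixed support $V\supseteq T\cup U$. Suppose that $x_i=\lim_{t\to0}\log P_t(i)/\log t$ exists and is finite on $V$, and that it is $0$ on $T$, $1$ on $U$, and greater than $1$ elsewhere on $V$.*

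*Take $Q_t$ and $\kappa_t$ from Lemma 11, and pass to a sequence $t\to0$ along which $y_u=\lim\log Q_t(u)/\log t\in[0,\infty]$ exists for every $u\in C_V$. Put*
$$Y_r=\{u\in C_V:y_u\le r\},\qquad a_u(r)=\int_0^rm(u,Y_z)\,dz.$$
*Then:*

*(i) $\min_{u\in C_i}y_u=x_i$ for $i\in V$, and $Y_r=C_T$ for $0\le r<1$.*

*(ii) If $i\in U$ and $u\in C_i$, then $u\in Y_r$ just when $a_u(r)=M(i,T)$. Moreover, $y_u\le M(i,T)/\gamma'(\{u\})$.*

*(iii) $\kappa_t$ converges to a number $\kappa$, which equals $M(i,T)/w(i,T)$ for every $i\in U$.*

*(iv) For $j\in V$,*
$$\max_{u\in C_j}a_u(x_j)=\kappa\int_0^\infty w\big(j,\{i\in V:x_i\le z\}\big)\,dz.$$

*Proof:* The exponent of a finite sum of positive terms is the least of their exponents. This gives the first part of (i). It also gives, for $u\in C_V$,
$$\frac{\ell'_u(Q_t)}{\log(1/t)}\longrightarrow\sum_{F\ni u}\gamma'(F)\min_{v\in F\cap C_V}y_v=\int_0^\infty m(u,Y_z)\,dz=a_u(\infty).$$
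By (5), this limit is the same for both members of $C_i$. Call it $\alpha_i$.

The function $a_u$ increases with slope at least $\gamma'(\{u\})$ until $y_u$, and is constant thereafter. One member of $C_i$ has $y_u=x_i$. So $\alpha_i$ is finite, and
$$\alpha_i=\max_{u\in C_i}a_u(x_i).$$
Moreover, for $u\in C_i$, we have $u\in Y_r$ just when $a_u(r)=\alpha_i$, and $y_u\le\alpha_i/\gamma'(\{u\})$.

For $i\in T$ we get $\alpha_i=0$, so $y_u=0$ on $C_T$. This completes (i). For $i\in U$ we then get $\alpha_i=M(i,T)$, which gives (ii).

In the same way, $\ell_j(P_t)/\log(1/t)$ tends to the integral in (iv). That integral is $0$ for $j\in T$ and $w(j,T)>0$ for $j\in U$. Subtract from (5) its instance for a state in $T$, divide by $\log(1/t)$, and take limits. The states in $U$ give (iii), and a general $j\in V$ gives (iv). □

**Lemma 24.** *Let $T,U\subseteq\Omega$ be disjoint and non-empty, and let $j\notin T\cup U$.*

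*(a) For every $i\in U$,*
$$\frac{M(j,T\cup U)}{w(j,T\cup U)}=\frac{M(i,T)}{w(i,T)}.$$

*(b) If some $i\in U$ is unbalanced over $T$, then $j$ is unbalanced over both $T$ and $T\cup U$, and its leaders over these two sets differ.*

*Proof:* For $s>1$, apply Lemma 23 with $V=T\cup U\cup\{j\}$, $x_j=s$, and $P_t(i)$ proportional to $t^{x_i}$. By (iii), $\kappa$ does not depend on $s$.

For $r<s$, parts (i) and (ii) give
$$Y_r=C_T\cup\{u:\ u\in C_i\text{ for some }i\in U\text{ with }a_u(r)=M(i,T)\}.$$
Here $a_u(r)$ depends only on the sets $Y_z$ with $z<r$. So two right-continuous step functions obeying this rule cannot have a first point of disagreement. It follows that $Y_r$ is the same for all $s>\max(r,1)$.

From now on, let $Y_r$ denote this common value, and define $a_u$ from it. We have $Y_r=C_T$ for $r<1$. By the bound in (ii), $Y_r=C_{T\cup U}$ for large $r$. Part (iv) now says that
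$$\max_{u\in C_j}a_u(s)=\lambda(s):=\kappa\big(w(j,T)+(s-1)w(j,T\cup U)\big) \tag{10}$$
for all $s>1$, and by continuity also for $s=1$. The eventual slope of the left side is $M(j,T\cup U)$. With (iii), this proves (a).

Now suppose that $i\in U$ is unbalanced over $T$, and let $v\in C_i$ be the state that is not its leader. Then $a_v(1)=m(v,C_T)<M(i,T)$. So $v$ enters $Y_r$ at some $r=k>1$.

For each $u\in C_j$, the function $\lambda-a_u$ is non-negative and convex on $[1,\infty)$. By (9), its slope strictly increases at $k$. So its zero set is a closed interval, possibly empty, that does not have $k$ in its interior. By (10), the two zero sets cover $[1,\infty)$. They must therefore be $[1,k]$, for $u$ say, and $[k,\infty)$, for the other state $u'$.

Evaluating at $1$ gives $m(u,C_T)>m(u',C_T)$. For large $s$, the function $\lambda-a_u$ has positive slope, while $\lambda-a_{u'}$ has slope zero. So $m(u,C_{T\cup U})<m(u',C_{T\cup U})$. This proves (b). □

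*Proof of Theorem 12:* Choose four distinct states, in any order, and call them $0,1,2,3$.

We first show that $1$ is balanced over $\{0\}$. Suppose not, and apply Lemma 24(b) as follows.

- With $T=\{0\}$, $U=\{1\}$ and $j=2$: state $2$ is unbalanced over $\{0,1\}$.
- With $T=\{0\}$, $U=\{1\}$ and $j=3$: state $3$ has different leaders over $\{0\}$ and $\{0,1\}$.
- With $T=\{0,1\}$, $U=\{2\}$ and $j=3$: state $3$ has different leaders over $\{0,1\}$ and $\{0,1,2\}$.
- With $T=\{0\}$, $U=\{1,2\}$ and $j=3$: state $3$ has different leaders over $\{0\}$ and $\{0,1,2\}$.

The last three statements are incompatible, as $C_3$ has only two members. So $1$ is balanced over $\{0\}$. In the same way, $0$ is balanced over $\{1\}$.

The numbers $w(1,\{0\})$ and $w(0,\{1\})$ both equal the total weight $w_0$ of the partitions that separate $0$ from $1$. Put $\kappa=M(2,\{0,1\})/w(2,\{0,1\})$ and $m_0=\kappa w_0$. Apply Lemma 24(a) with $j=2$, first with $(T,U)=(\{0\},\{1\})$ and then with $(T,U)=(\{1\},\{0\})$. Together with balance, this gives
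$$m(u,C_0)=m_0\quad(u\in C_1),\qquad m(v,C_1)=m_0\quad(v\in C_0). \tag{11}$$

Fix $p\in(0,1)$. Let $P_t$ give the states $0,1,2$ the probabilities $(1-t)(1-p)$, $(1-t)p$ and $t$. Apply Lemma 23(iii) with $T=\{0,1\}$ and $U=\{2\}$. Along a sequence $t\to0$ we have $\kappa_t\to\kappa$, and we may assume that $Q_t$ converges to some $Q^p$. Then $Q^p(C_1)=p$ and $Q^p(C_0)=1-p$.

The function $Q^p$ is positive on $C_0\cup C_1$. Indeed, each of these two sets has a member $u$ with $Q^p(u)>0$, and for that member $\ell'_u(Q_t)$ is bounded. By (5) the same bound holds for the other member $u'$. Since $\ell'_{u'}(Q_t)\ge-\gamma'(\{u'\})\log Q_t(u')$, we get $Q^p(u')>0$.

We may therefore take limits in (5). As $\ell_1(P_t)\to-w_0\log p$ and $\ell_0(P_t)\to-w_0\log(1-p)$, we obtain
$$\ell'_u(Q^p)-\ell'_v(Q^p)=m_0\log\frac{1-p}p\qquad(u\in C_1,\ v\in C_0). \tag{12}$$

Now take $p\ne q$ in $(0,1)$, and write $Q=Q^p$, $R=Q^q$ and $J(a,b)=(a-b)\log(a/b)$. Summing over the $F$ that meet $C_0\cup C_1$, and using (12),
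$$\begin{aligned}\sum_F\gamma'(F)J(Q(F),R(F))&=\sum_{u\in C_0\cup C_1}(Q(u)-R(u))\big(\ell'_u(R)-\ell'_u(Q)\big)\\&=m_0J(p,q)+m_0J(1-p,1-q).\end{aligned} \tag{13}$$

Consider the $F$ that meet $C_1$ but not $C_0$. By (11), the sums of $\gamma'(F)Q(F)$ and of $\gamma'(F)R(F)$ over these $F$ are $m_0p$ and $m_0q$. The function $J$ is convex and homogeneous of degree one, so these $F$ contribute at least $m_0J(p,q)$ to the left side of (13). Likewise, the $F$ that meet $C_0$ but not $C_1$ contribute at least $m_0J(1-p,1-q)$.

The remaining terms are non-negative, so they all vanish. As $g'$ is inclusive, $Q(F)=R(F)$ for every $F$ that meets both $C_0$ and $C_1$. Apply this to $F=\{v\}\cup C_1$ for each of the two $v\in C_0$, and add. We get $1+p=1+q$, a contradiction. □
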